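\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\def\A{{\bf A}}\def\B{{\bf B}}\def\C{{\bf C}}\def\E{{\bf E}}
\def\HH{{\bf H}}\def\I{{\bf I}}\def\K{{\bf K}}\def\M{{\bf M}}
\def\N{{\bf N}}\def\PP{{\bf P}}\def\Q{{\bf Q}}\def\R{{\bf R}}
\def\Sm{{\bf S}}\def\T{{\bf T}}\def\W{{\bf W}}\def\X{{\bf X}}
\def\Y{{\bf Y}}\def\Z{{\bf Z}}
\def\av{{\bf a}}\def\ev{{\bf e}}\def\uv{{\bf u}}\def\vv{{\bf v}}
\def\wv{{\bf w}}\def\yv{{\bf y}}\def\0{{\bf 0}}\def\1{{\bf 1}}
\def\Kh{\hat{\bf K}}\def\Ph{\boldsymbol{\Phi}}\def\Pii{\boldsymbol{\Pi}}
\def\JM{{\mathcal J}}\def\OM{{\mathcal O}}\def\SM{{\mathcal S}}
\def\RB{{\mathbb R}}\def\EB{{\mathbb E}}
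\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}

\title{Lossless Kernel $k$-Means Clustering with Shrunken Nystr\"om Approximation: The Exact Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel $k$-means clustering is commonly accelerated by running a linear $k$-means algorithm on Nystr\"om features. If that algorithm has approximation ratio $\gamma$, existing analyses give the ratio $\gamma(1+\epsilon)$ for the kernel problem, using a sketch whose size is at least of order $k/\epsilon$.

We show that for every $\gamma>1$ both the factor $1+\epsilon$ and the dependence of the sketch size on $\epsilon$ can be removed. It suffices to center the Nystr\"om approximation and to shrink its eigenvalues rather than truncate them. With
\[
s^\star=\Big\lceil \tfrac{\gamma}{\gamma-1}(k-1)\Big\rceil-1
\]
features, every $\gamma$-approximate clustering of the features is $\gamma$-approximate for the kernel problem, under arbitrary constraints on the partition. The features can be built from $\OM(s^\star)$ landmarks and $\tilde\OM(ns^\star)$ kernel evaluations, with no assumption on the kernel matrix.

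The number $s^\star$ is exactly optimal. For every $k\ge2$ and $\gamma>1$, no embedding with fewer features has this property for all inputs, even if it is nonlinear and computed in unlimited time. We also show that plain truncation to rank $s$ does incur a loss, of about $k/s$.
\end{abstract}

\noindent{\bf Keywords:} kernel $k$-means clustering, the Nystr\"om method, dimensionality reduction, lower bounds

\section{Introduction}\label{sec:intro}

Kernel $k$-means clustering splits $n$ data points into $k$ groups so as to minimize the mean squared distance, in a feature space, from each point to the centroid of its group. The feature vectors are available only through the $n\times n$ kernel matrix $\K$, which is often too large to form. A standard remedy has three steps: build a Nystr\"om approximation from a sketch with $c$ columns, extract $s$ features from it, and pass the features to a linear $k$-means algorithm.

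The last step is not exact. Unless $\mathrm P=\mathrm{NP}$, the ratio $\gamma$ of a polynomial-time $k$-means algorithm is bounded away from $1$ \citep{awasthi}. What matters is therefore the ratio of the three steps together. The main theorem of \citet{wgm} bounds it by
\begin{equation}\label{eq:old}
\gamma\big(1+\epsilon+\tfrac ks\big),
\end{equation}
with $c=\OM(s/\epsilon)$ for Gaussian sketches and $c=\tilde\OM(\mu s/\epsilon)$ for uniform sampling, where $\mu$ is a coherence parameter. \citet{musco} obtain $\gamma(1+\epsilon)$ from $\OM(\frac k\epsilon\log\frac k\epsilon)$ sampled columns. In both results the ratio is worse than $\gamma$, and the sketch grows without bound as the ratio approaches $\gamma$.

This trade-off can be avoided. We center the Nystr\"om approximation and subtract its $(s+1)$-st eigenvalue from the top $s$ eigenvalues. The ratio \eqref{eq:old} then improves to
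\begin{equation}\label{eq:new}
\max\Big\{\gamma,\;1+\frac{k-1}{s+2-k}\Big\},
\end{equation}
and $c=\OM(s)$ is enough for Gaussian sketches or well-chosen landmarks. For example, a $2$-approximate algorithm remains $2$-approximate when it sees only $2k-3$ features. We prove that $2k-4$ features cannot give the same guarantee under all constraints on the partition.

The reason for \eqref{eq:new} is that the kernel cost of a partition is the sum of its cost on the features and its cost on the discarded residual. Shrinkage discards more than truncation does, but it makes the spectrum of the residual flat. On a flat residual \emph{every} partition is nearly optimal. The algorithm's output is thus good for each of the two summands separately, and the two ratios combine by a maximum instead of a product.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, establishes \eqref{eq:new} for all five sketching methods of \citet{wgm} and for three landmark selection methods that need no coherence assumption. For fixed $\gamma>1$ it gives the ratio $\gamma$ from $\OM(k)$ landmarks. Table~\ref{tab:compare} compares this with earlier guarantees.

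Theorem~\ref{thm:lower} shows that the dimension at which \eqref{eq:new} reaches $\gamma$ cannot be lowered, even by one. The proof is a rigidity argument: any embedding with this guarantee must, in a limit, reproduce a regular simplex with $s^\star+1$ vertices.

We also revisit the two existing forms of the Nystr\"om method. For the rank-restricted form we improve \eqref{eq:old} to $\gamma+k/s$ and show that the term $k/s$ is asymptotically necessary (Theorem~\ref{thm:trunc}). The unrestricted form with $\lceil k\gamma/(\gamma-1)\rceil-1$ volume-sampled landmarks has expected ratio at most $\gamma$ (Theorem~\ref{thm:volume}).

\begin{table}[t]
\centering\small
\caption{Guarantees for a $\gamma$-approximate algorithm run on Nystr\"om features, $\gamma>1$.}
\label{tab:compare}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
& ratio & features $s$ & sketch size $c$\\
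\hline
\citet{wgm}, Gaussian & $\gamma(1+\epsilon)$ & $\OM(k/\epsilon)$ & $\OM(k/\epsilon^2)$\\
\citet{musco} & $\gamma(1+\epsilon)$ & $\OM(\frac k\epsilon\log\frac k\epsilon)$ & $\OM(\frac k\epsilon\log\frac k\epsilon)$\\
\quad followed by \citet{mmr} & $\gamma(1+\epsilon)$ & $\OM(\epsilon^{-2}\log\frac k\epsilon)$ & $\OM(\frac k\epsilon\log\frac k\epsilon)$\\
Theorem~\ref{thm:main} & $\gamma$ & $\lceil\frac{\gamma}{\gamma-1}(k-1)\rceil-1$ & $\OM(\frac{\gamma}{\gamma-1}k)$\\
\hline
\end{tabular}
\end{table}

\subsection{Relation to Prior Work}

The closest results are those of \citet{wgm} and \citet{musco}. Both rest on projection-cost preservation \citep{fss,cemmp}, which keeps every cost within a factor $1+\epsilon$ up to a common shift. In the linear setting, \citet{cemmp} obtain this property from $\lceil k/\epsilon\rceil$ principal components or from a randomized range finder of size $\OM(k/\epsilon)$. Random projection reduces the dimension to $\OM(\epsilon^{-2}\log(k/\epsilon))$ \citep{mmr}, but for a general kernel it needs explicit features to act on.

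More recently, \citet{epperly} showed that randomly pivoted Cholesky reaches $1+\epsilon$ times the optimal rank-$k$ trace error with $k/\epsilon+\OM(k\sqrt{\log k}+k\log\frac1\epsilon)$ columns. The approximation preserving coresets of \citet{pss} reduce the number of points, again at the price of a factor $1+\epsilon$. All these sizes diverge as $\epsilon\to0$. We know of no earlier result that preserves the ratio $\gamma$ itself in a dimension depending only on $k$ and $\gamma$. For an exact solver ($\gamma=1$), \eqref{eq:new} recovers the known order $k/\epsilon$, and we claim no improvement there.

Several ingredients are borrowed. Subtracting an eigenvalue from the larger ones is the basic step of Frequent Directions, whose analysis also compares the trace and the spectral norm of the discarded part \citep{liberty,glpw}. Guarantees of the form $\max\{\gamma,\alpha\}$ are called strict in the theory of lossy kernelization \citep{lprs}. Our estimates for the individual sketches are deduced from published results, collected in Lemma~\ref{lem:known}. What is new is the use of a flat residual to preserve the approximation ratio, its realization from small Nystr\"om sketches at no cost in dimension, and the matching lower bound.

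\subsection{Paper Organization}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} describes the method and states the upper and lower bounds. Section~\ref{sec:compare} compares shrinkage with truncation, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Notation}\label{sec:notation}

Throughout, $n$ is the number of points, $k\ge2$ the number of clusters, $s$ the number of features, $c$ the sketch size, and
\[
r=s+k .
\]

\paragraph{Matrices.}
The centering matrix is $\HH_n=\I_n-\frac1n\1\1^T$, and we write $\HH=\HH_n$. A projector always means an orthogonal projection matrix. For a symmetric positive semidefinite (SPSD) matrix $\M$, let $\lambda_1(\M)\ge\lambda_2(\M)\ge\cdots$ be its eigenvalues, padded with zeros. Let $\M_j$ be a best rank-$j$ approximation and put $\tau_j(\M)=\sum_{i>j}\lambda_i(\M)$. By Ky Fan's principle, a rank-$j$ projector $\Q$ satisfies
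\begin{equation}\label{eq:kyfan}
\tr(\Q\M)\le\textstyle\sum_{i\le j}\lambda_i(\M),\qquad \tr\big((\I-\Q)\M\big)\ge\tau_j(\M).
\end{equation}

\paragraph{Clustering costs.}
A $k$-partition $\JM=\{\JM_1,\dots,\JM_k\}$ divides $[n]$ into $k$ nonempty sets. For a matrix $\A$ with rows $\av_1,\dots,\av_n$, its cost is
\[
f(\JM;\A)=\frac1n\sum_{l=1}^k\sum_{i\in\JM_l}\Big\|\av_i-\frac1{|\JM_l|}\sum_{j\in\JM_l}\av_j\Big\|_2^2 .
\]
Let $\Pii_\JM$ be the projector onto the span of the $k$ indicator vectors of the parts. Then
\[
n f(\JM;\A)=F(\JM;\A\A^T),\qquad\text{where}\quad F(\JM;\M)=\tr\big((\I-\Pii_\JM)\M\big).
\]
The function $F$ is linear in $\M$. Since $\Pii_\JM\1=\1$, we have $F(\JM;\M)=F(\JM;\HH\M\HH)$, and $\Q_\JM=\Pii_\JM-\frac1n\1\1^T$ is a projector of rank $k-1$ with $\HH\Q_\JM\HH=\Q_\JM$. The feature vectors are the rows of $\Ph$, so $\K=\Ph\Ph^T$ and the kernel $k$-means objective is $f(\JM;\Ph)$.

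\paragraph{Nystr\"om approximation.}
For a sketching matrix $\PP\in\RB^{n\times c}$, put
\[
\C=\K\PP,\qquad \W=\PP^T\K\PP,\qquad \Kh=\C\W^\dag\C^T,\qquad \E=\K-\Kh .
\]
If $\N$ is the projector onto the orthogonal complement of the range of $\K^{1/2}\PP$, then $\E=\K^{1/2}\N\K^{1/2}$. In particular $\0\preceq\Kh\preceq\K$. When $\PP$ selects and possibly rescales columns, the selected points are called landmarks.

\section{Our Main Results: Flat Residuals and Lossless Kernel $k$-Means}\label{sec:main}

Section~\ref{sec:shrunk} introduces the features and the matrix inequality that they satisfy. Section~\ref{sec:kk} gives the clustering guarantee, and Section~\ref{sec:lower} shows that it is optimal. Section~\ref{sec:adaptive} treats two further ways of choosing landmarks.

\subsection{The Shrunken Nystr\"om Method}\label{sec:shrunk}

Given $\PP$ and $s<n$, the \emph{shrunken Nystr\"om features} are computed as follows.
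\begin{enumerate}
\item Form $\C$ and $\W$.
\item Compute the SVD of $\HH\C(\W^\dag)^{1/2}$. This gives the eigenvalues $\nu_1\ge\nu_2\ge\cdots$ and orthonormal eigenvectors $\uv_1,\uv_2,\dots$ of $\HH\Kh\HH$.
\item Return the rows of
\begin{equation}\label{eq:B}
\B=\big[\sqrt{\nu_1-\nu_{s+1}}\,\uv_1,\ \dots,\ \sqrt{\nu_s-\nu_{s+1}}\,\uv_s\big]\in\RB^{n\times s}.
\end{equation}
\end{enumerate}
The SVD takes $\OM(nc^2)$ time, as it does for the rank-restricted method. The first theorem says that no partition captures much of what $\B$ leaves out.

\begin{theorem}[Flat Residual]\label{thm:flat}
Let $\K\in\RB^{n\times n}$ be SPSD and let $k-1\le s<n$. Choose $\PP$ according to any row of Table~\ref{tab:sketch}, and define $\B$ by \eqref{eq:B}. Then $\R=\HH\K\HH-\B\B^T$ is SPSD. With probability at least $0.9$,
\[
\tr(\Pii_\JM\R)\;\le\;\frac{k-1}{s+1}\,\tr(\R)\qquad\text{for every $k$-partition }\JM .
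\]
The same holds with certainty for $\PP=\I_n$.
\end{theorem}

\begin{table}[t]
\centering\small
\caption{Sufficient sketch sizes, where $r=s+k\le3s$. The first five sketches are defined as in \citet{wgm}. The leverage scores are the squared row norms of the matrix of the top $2r$ eigenvectors of $\K$, and $\mu$ is $n/(2r)$ times the largest of them. The last three methods are described in Appendix~\ref{app:flat}. If $n\le 2r$, take $\PP=\I_n$.}
\label{tab:sketch}
\medskip
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lcc}
\hline
sketching & sketch size $c$ & kernel evaluations\\
\hline
uniform sampling & $\OM(\mu r^2/k+\mu r\log r)$ & $nc$\\
leverage sampling & $\OM(r^2/k+r\log r)$ & $n^2$\\
Gaussian projection & $\OM(r)$ & $n^2$\\
SRHT & $\OM(r\log r)$ & $n^2$\\
CountSketch & $\OM(r^2)$ & $n^2$\\
deterministic selection & $\OM(r)$ & $n^2$\\
ridge leverage sampling & $\OM(r\log r)$ & $\OM(nr\log r)$\\
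two-stage selection & $\OM(r)$ & $\OM(nr\log r)$\\
\hline
\end{tabular}
\end{table}

\subsection{Main Result for Approximate Kernel $k$-Means}\label{sec:kk}

A linear $k$-means algorithm is \emph{$\gamma$-approximate} if on every input $\A$ it returns a $k$-partition of cost at most $\gamma\min_\JM f(\JM;\A)$. The next definition describes features through which such a guarantee can be transferred.

\begin{defn}[$(\gamma,\rho)$-Embeddings]\label{def:emb}
Let $\gamma,\rho\ge1$. A matrix $\B$ with $n$ rows is a $(\gamma,\rho)$-embedding of $\Ph$ if all $k$-partitions $\JM$ and $\JM'$ satisfy
\[
f(\JM';\B)\le\gamma\, f(\JM;\B)\quad\Longrightarrow\quad f(\JM';\Ph)\le\rho\, f(\JM;\Ph).
\]
It is \emph{lossless at $\gamma$} if this holds with $\rho=\gamma$.
\end{defn}

Equivalently, within any family of admissible partitions, every $\gamma$-approximate solution for $\B$ is a $\rho$-approximate solution for $\Ph$. (For the converse direction, take the family $\{\JM,\JM'\}$.) The definition thus covers ordinary $k$-means as well as clustering with capacity, fairness or linkage constraints. The earlier results in Table~\ref{tab:compare} provide $(\gamma,\gamma(1+\epsilon))$-embeddings.

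\begin{theorem}[Kernel $k$-Means with Shrunken Nystr\"om Features]\label{thm:main}
In the setting of Theorem~\ref{thm:flat}, let $\K=\Ph\Ph^T$ and
\[
\alpha=1+\frac{k-1}{s+2-k}.
\]
With probability at least $0.9$, the matrix $\B$ is a $(\gamma,\max\{\gamma,\alpha\})$-embedding of $\Ph$ for every $\gamma\ge1$. In particular, suppose that $\gamma>1$ and
\[
s\;\ge\;s^\star(k,\gamma):=\Big\lceil\frac{\gamma(k-1)}{\gamma-1}\Big\rceil-1 .
\]
Then, on the same event, the output $\tilde\JM$ of any $\gamma$-approximate algorithm run on $\B$ satisfies
\[
f(\tilde\JM;\Ph)\;\le\;\gamma\cdot\min_\JM f(\JM;\Ph).
\]
\end{theorem}

\begin{rmk}
Fix $\gamma>1$ and take $s=s^\star$. Two-stage selection then uses $\OM(k)$ landmarks and $\OM(nk\log k)$ kernel evaluations, and uniform sampling uses $\OM(\mu k\log k)$ landmarks. For any $\gamma\ge1$, the choice $s=s^\star(k,1+\epsilon)<(k-1)(1+1/\epsilon)$ gives the ratio $\max\{\gamma,1+\epsilon\}$.
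\end{rmk}

\begin{rmk}
The proof bounds $f(\tilde\JM;\Ph)$ by $f(\tilde\JM;\B)$ plus a quantity that does not depend on $\tilde\JM$. Hence, on the event of the theorem, an algorithm with \emph{expected} ratio $\gamma$, such as $k$-means++, has expected ratio at most $\max\{\gamma,\alpha\}$ for the kernel problem.
\end{rmk}

\subsection{The Optimal Number of Features}\label{sec:lower}

Let $\rho^\star(k,s,\gamma)$ be the infimum of all $\rho\ge1$ such that every finite point set has a $(\gamma,\rho)$-embedding with $s$ columns, with $\inf\emptyset=\infty$. The embedding may depend on the points in any way.

\begin{theorem}[Exact Dimension]\label{thm:lower}
For all $k\ge2$, $s\ge1$ and $\gamma>1$,
\[
\rho^\star(k,s,\gamma)=\gamma\ \text{ if } s\ge s^\star(k,\gamma),\qquad
\rho^\star(k,s,\gamma)>\gamma\ \text{ if } s<s^\star(k,\gamma).
\]
\end{theorem}

So Theorem~\ref{thm:main} attains the smallest possible ratio with the smallest possible number of features. Features that are affine functions of the rows of $\C$ span at most $c$ dimensions, so the sketch size $\OM(s^\star)$ is optimal up to a constant as well. The hard inputs consist of copies of equidistant points, and hence occur for the Gaussian RBF kernel.

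\begin{rmk}
Theorem~\ref{thm:lower} separates lossless embeddings from nearly lossless ones. For fixed $\epsilon$, the ratio $\gamma(1+\epsilon)$ needs only $\OM(\log k)$ dimensions \citep{mmr}, whereas the ratio $\gamma$ needs at least $k-1$.
\end{rmk}

\begin{rmk}
The lower bound concerns Definition~\ref{def:emb}, which allows constraints. No such bound is possible for the unconstrained problem alone, because an unrestricted map could encode an optimal partition in one coordinate. For that problem, \citet{fwy} show that the ratio $1+\epsilon$ requires $\Omega(nk/\epsilon)$ kernel evaluations for small $\epsilon$ and large $n$. Taking $\epsilon=\gamma-1$ shows that, in this range, the evaluation count of two-stage selection is optimal up to its logarithm.
\end{rmk}

\subsection{Volume Sampling and Randomly Pivoted Cholesky}\label{sec:adaptive}

Volume sampling draws a set $\SM$ of $c$ landmarks with probability proportional to $\det(\K_{\SM\SM})$. Its residual is flat on average. If a bound in expectation is enough, no shrinkage is needed and the constants are explicit.

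\begin{theorem}[Volume Sampling]\label{thm:volume}
Let $k\le c\le\rk(\K)$, form $\Kh$ from $c$ volume-sampled landmarks, and let $\B\in\RB^{n\times c}$ satisfy $\B\B^T=\Kh$. The output $\tilde\JM$ of any $\gamma$-approximate algorithm run on $\B$ satisfies
\[
\EB f(\tilde\JM;\Ph)\;\le\;\max\Big\{\gamma,\frac{c+1}{c+1-k}\Big\}\cdot\min_\JM f(\JM;\Ph).
\]
\end{theorem}

Randomly pivoted Cholesky \citep{cetw} picks landmarks one at a time, each with probability proportional to the diagonal of the current residual $\E$. It reads at most $n(c+1)$ entries of $\K$.

\begin{proposition}[Randomly Pivoted Cholesky]\label{prop:rpc}
Let $k-1\le s<n$, choose $c=\OM(r\sqrt{\log r})$ landmarks by randomly pivoted Cholesky, and define $\B$ by \eqref{eq:B}. With probability at least $0.9$, the output $\tilde\JM$ of any $\gamma$-approximate algorithm run on $\B$ satisfies $f(\tilde\JM;\Ph)\le\max\{\gamma,\alpha\}\min_\JM f(\JM;\Ph)$, with $\alpha$ as in Theorem~\ref{thm:main}.
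\end{proposition}

\section{Comparison to the Rank-Restricted Nystr\"om Method}\label{sec:compare}

One may wonder whether a sharper analysis would show that the algorithm of \citet{wgm} is already lossless. Its analysis can indeed be sharpened, but the term $k/s$ remains, even when the Nystr\"om approximation is exact.

\begin{theorem}[The Loss from Truncation]\label{thm:trunc}
Let $s\ge k$ and let $\bar\B\in\RB^{n\times s}$ satisfy $\bar\B\bar\B^T=\Kh_s$.
\begin{enumerate}
\item[(a)] If $\PP$ is chosen from Table~\ref{tab:sketch}, then with probability at least $0.9$ the matrix $\bar\B$ is a $(\gamma,\gamma+k/s)$-embedding of $\Ph$ for every $\gamma\ge1$.
\item[(b)] Suppose that $k\ge5$ and $\gamma(s-1-2\ln k)\ge s$. There are a matrix $\Ph$ of rank less than $s+k$ and a $k$-partition $\tilde\JM$ such that, when $\Kh=\K$,
\[
f(\tilde\JM;\bar\B)\le\gamma\min_\JM f(\JM;\bar\B),\qquad
f(\tilde\JM;\Ph)\ge\Big(\gamma+\frac{k-4-2\gamma\ln k}{s-1}\Big)\min_\JM f(\JM;\Ph).
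\]
\end{enumerate}
\end{theorem}

In part (b), a Gaussian sketch with $c\ge s+k$ gives $\Kh=\K$ almost surely. For fixed $\gamma>1$ and large $k$, the rank-restricted method therefore needs $s\ge(1-o(1))k/\epsilon$ to guarantee the ratio $\gamma+\epsilon$. Shrinkage guarantees the ratio $\gamma$ with $s=\OM(k)$. The example is modeled on the lower bound of \citet{cemmp} for exact solvers, which hides a simplex behind a point cloud that cannot be clustered well.

\section{Conclusion}\label{sec:conclusion}

When the linear $k$-means solver has a ratio $\gamma>1$, Nystr\"om approximation need not weaken its guarantee at all. Centering and shrinking the spectrum achieves this with $s^\star(k,\gamma)$ features and $\OM(s^\star)$ landmarks, and no embedding can do so with fewer features. These are worst-case statements about the objective value. We have not studied how shrinkage affects the empirical behavior of heuristics such as Lloyd's algorithm.

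\appendix

\section{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

Appendix~\ref{app:tech} bounds the Nystr\"om error $\E$ along low-rank projectors. Appendix~\ref{app:struct} shows that shrinkage turns such a bound into flatness.

\subsection{Technical Lemmas}\label{app:tech}

The first lemma collects the published results that we use.

\begin{lemma}\label{lem:known}
Let $\K\in\RB^{n\times n}$ be SPSD and let $p\ge2$ be an integer.
\begin{enumerate}
\item[(a)] {\rm\citep[Theorem 1]{wgm}} Let $\epsilon\in(0,1)$ and $p<n$. Use uniform sampling with $c=\OM(\mu p/\epsilon+\mu p\log p)$ or leverage sampling with $c=\OM(p/\epsilon+p\log p)$, where coherence and leverage refer to the top $p$ eigenvectors. Then $\tr(\K-\Kh_p)\le(1+\epsilon)\tau_p(\K)$ with probability at least $0.9$.
\item[(b)] {\rm\citep[Sections 2.1 and 4]{cnw}} For a fixed matrix $\A$ with $n$ rows, the inequality
\[
\|\A^T\PP\PP^T\A-\A^T\A\|_2\le\tfrac16\big(\|\A\|_2^2+\|\A\|_F^2/p\big)
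\]
holds with probability at least $0.9$ for Gaussian projection with $c=\OM(p)$, the SRHT with $c=\OM(p\log p)$, and CountSketch with $c=\OM(p^2)$. It also holds for a weighted selection matrix with $c=\OM(p)$ that can be computed from $\A$ in deterministic polynomial time.
\item[(c)] {\rm\citep[recursive sampling with a fixed sample size, and the proof of Theorem 3]{musco}} Suppose that $\lambda=\tau_p(\K)/p>0$. Recursive ridge leverage sampling produces a weighted sampling matrix $\Sm$ with $\EB[\Sm\Sm^T]\preceq\I_n$. With probability at least $0.95$, it uses $\OM(np\log p)$ kernel evaluations, $\Sm$ has $\OM(p\log p)$ columns, and
\[
\tfrac12(\K+\lambda\I)\preceq\K^{1/2}\Sm\Sm^T\K^{1/2}+\lambda\I .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sketch}
Let $\PP$ be chosen from Table~\ref{tab:sketch}. With probability at least $0.9$, every projector $\Q$ of rank $k-1$ satisfies
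\begin{equation}\label{eq:cond}
\tr(\Q\E)\le\frac{k-1}{r}\,\tau_r(\K).
\end{equation}
\end{lemma}

\begin{proof}
Write $\tau_i=\tau_i(\K)$ and $j=k-1$. If $\PP=\I_n$ then $\E=\0$, so assume $n>2r$.

\emph{Uniform and leverage sampling.}
Apply Lemma~\ref{lem:known}(a) with $p=2r$ and $\epsilon=j/r$. Put $\X=\K-\Kh_p$, so that $\E\preceq\X$. Since $\Kh_p$ has rank at most $p$, Weyl's inequality gives $\lambda_i(\X)\ge\lambda_{i+p}(\K)$. By \eqref{eq:kyfan},
\[
\tr(\Q\E)\le\tr(\X)-\tau_j(\X)\le(1+\epsilon)\tau_p-\tau_{p+j}\le\tfrac jr\tau_p+j\lambda_p(\K).
\]
As $r\lambda_p(\K)\le\tau_r-\tau_p$, this proves \eqref{eq:cond}.

For the other methods we prove the stronger bound $\|\E\|_2\le\tau_r/r$, following \citet{musco}. Suppose that a matrix $\Sm$ and a number $\lambda\ge0$ satisfy
\begin{equation}\label{eq:dom}
\K\preceq2\K^{1/2}\Sm\Sm^T\K^{1/2}+\lambda\I .
\end{equation}
Multiply on both sides by the projector $\N$ of Section~\ref{sec:notation}. Using $\E=\K^{1/2}\N\K^{1/2}$, we get
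\begin{equation}\label{eq:dom2}
\|\E\|_2=\|\N\K\N\|_2\le2\|\N\K^{1/2}\Sm\|_2^2+\lambda=2\|\Sm^T\E\Sm\|_2+\lambda .
\end{equation}
In particular, $\|\E\|_2\le\lambda$ if $\Sm=\PP$, because $\E\PP=\0$.

\emph{Gaussian projection, SRHT, CountSketch and deterministic selection.}
Let $\lambda=\tau_r/r$ and $\A=\K^{1/2}((\K+\lambda\I)^\dag)^{1/2}$. Then $\|\A\|_2\le1$ and $\|\A\|_F^2\le2r$, also when $\lambda=0$. Deterministic selection means the selection matrix of Lemma~\ref{lem:known}(b) for this $\A$. In all four cases that lemma, with $p=r$, gives $\A^T\A-\A^T\PP\PP^T\A\preceq\frac12\I$. Multiplying on both sides by $(\K+\lambda\I)^{1/2}$ yields \eqref{eq:dom} with $\Sm=\PP$.

\emph{Ridge leverage sampling.}
In this method and the next, we first run up to $41r$ steps of pivoted Cholesky, which takes $\OM(nr)$ evaluations. If $\rk(\K)\le41r$, the pivots give $\E=\0$ and we stop. Otherwise the ridge parameters used below are positive. Lemma~\ref{lem:known}(c) with $p=r$ gives \eqref{eq:dom}, and we take $\PP=\Sm$.

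\emph{Two-stage selection.}
Draw $\Sm$ by Lemma~\ref{lem:known}(c) with $p=41r$ and $\lambda=\tau_p/p$. Let $\K'=\Sm^T\K\Sm$, a matrix of order $\OM(r\log r)$. Apply deterministic selection to $\K'$, with $p$ in place of $r$, to get a selection matrix $\T$ with $\OM(r)$ columns. Set $\PP=\Sm\T$.

The Nystr\"om error of $\K'$ with sketch $\T$ equals $\Sm^T\E\Sm$, so $\|\Sm^T\E\Sm\|_2\le\tau_p(\K')/p$. Since $\Sm^T\K_p\Sm$ has rank at most $p$,
\[
\tau_p(\K')\le\tr\big(\Sm^T(\K-\K_p)\Sm\big).
\]
The right side has expectation at most $\tau_p$, so it is at most $20\tau_p$ with probability at least $0.95$. By a union bound, \eqref{eq:dom2} gives $\|\E\|_2\le41\tau_p/p\le\tau_r/r$ with probability at least $0.9$.
\end{proof}

\subsection{Structural Result}\label{app:struct}

The next lemma is deterministic and holds for any $\PP$. It charges the Nystr\"om error to the tail of the spectrum, which is why sketching costs no extra features.

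\begin{lemma}\label{lem:struct}
Let $\B$ be given by \eqref{eq:B} and let $\R=\HH\K\HH-\B\B^T$. Then $\R\succeq\0$. If \eqref{eq:cond} holds for $\Q=\Q_\JM$, then $\tr(\Pii_\JM\R)\le\frac{k-1}{s+1}\tr(\R)$.
\end{lemma}

\begin{proof}
Put $\nu=\nu_{s+1}$. By \eqref{eq:B},
\[
\R=\HH\E\HH+\M,\qquad \M=\sum_i\min\{\nu_i,\nu\}\,\uv_i\uv_i^T .
\]
Both summands are SPSD, and $\M\preceq\nu\I$. Every $\uv_i$ with $\nu_i>0$ is orthogonal to $\1$, so $\R\1=\0$. Hence
\begin{equation}\label{eq:upper}
\tr(\Pii_\JM\R)=\tr(\Q_\JM\E)+\tr(\Q_\JM\M)\le(k-1)\Big(\frac{\tau_r(\K)}r+\nu\Big).
\end{equation}
Next, $\Kh\preceq\K$ implies $\nu_i\le\lambda_i(\HH\K\HH)$. Therefore
\[
\tr(\R)=\tr(\HH\K\HH)-\sum_{i=1}^{s+1}(\nu_i-\nu)\ge\tau_{s+1}(\HH\K\HH)+(s+1)\nu .
\]
Cauchy interlacing gives $\lambda_i(\HH\K\HH)\ge\lambda_{i+1}(\K)$. Since $r\ge s+2$, it follows that $\tau_{s+1}(\HH\K\HH)\ge\tau_{s+2}(\K)\ge\tau_r(\K)$, and so
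\[
\tr(\R)\ge(s+1)\Big(\frac{\tau_r(\K)}r+\nu\Big).
\]
Comparison with \eqref{eq:upper} proves the claim.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:flat}}

On the event of Lemma~\ref{lem:sketch}, inequality \eqref{eq:cond} holds for every $\Q_\JM$. If $\PP=\I_n$, it holds because $\E=\0$. In either case Lemma~\ref{lem:struct} applies to every $k$-partition. \qed

\section{Proof of Theorem~\ref{thm:main}}

\subsection{From Flat Residuals to Approximation Ratios}

\begin{lemma}\label{lem:transfer}
Let $\R\succeq\0$ satisfy $F(\cdot\,;\K)=F(\cdot\,;\B\B^T)+F(\cdot\,;\R)$, and suppose that $f(\JM';\B)\le\gamma f(\JM;\B)$. Then
\begin{equation}\label{eq:transfer}
F(\JM';\K)\le\gamma F(\JM;\B\B^T)+\tr(\R).
\end{equation}
If also $\tr(\Pii_\JM\R)\le\delta\tr(\R)$ with $\delta<1$, then $f(\JM';\Ph)\le\max\{\gamma,\frac1{1-\delta}\}f(\JM;\Ph)$.
\end{lemma}

\begin{proof}
Since $\R\succeq\0$, we have $F(\JM';\R)\le\tr(\R)$. Thus $F(\JM';\K)\le F(\JM';\B\B^T)+\tr(\R)$, which gives \eqref{eq:transfer}. The additional hypothesis says that $\tr(\R)\le\frac1{1-\delta}F(\JM;\R)$. The numbers $F(\JM;\B\B^T)$ and $F(\JM;\R)$ are nonnegative and sum to $F(\JM;\K)$, so the second claim follows from \eqref{eq:transfer}.
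\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

Let $\R=\HH\K\HH-\B\B^T$ and recall that $F(\cdot\,;\K)=F(\cdot\,;\HH\K\HH)$. On the event of Theorem~\ref{thm:flat}, Lemma~\ref{lem:transfer} applies to all $\JM$, $\JM'$ and $\gamma$ with $\delta=\frac{k-1}{s+1}$. Here $\frac1{1-\delta}=\frac{s+1}{s+2-k}=\alpha$, which proves the first claim. For $\gamma>1$, the inequality $\alpha\le\gamma$ is equivalent to $s+1\ge\frac{\gamma(k-1)}{\gamma-1}$, that is, to $s\ge s^\star$. The second claim follows by taking $\JM'=\tilde\JM$ and $\JM$ optimal for $\Ph$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Fix $k\ge2$ and $\gamma>1$, and put $q=s^\star(k,\gamma)+1$. The definition of $s^\star$ gives $q\ge k$ and $(q-1)(\gamma-1)<\gamma(k-1)$. The latter can be written as
\begin{equation}\label{eq:q}
\gamma(q-k)<q-1 .
\end{equation}
The hard input $\Ph_m\in\RB^{qm\times q}$ has $q$ groups of $m$ rows, and each row in group $i$ is the standard basis vector $\ev_i$. We let $m\to\infty$, so that partitions become fractional.

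\subsection{Fractional Partitions}

Let $\Omega$ be the set of $q\times k$ matrices $\pi$ with positive entries and unit row sums. It is convex and open in its affine hull. Denote the columns of $\pi$ by $\pi_1,\dots,\pi_k$. For a matrix $\Y$ with rows $\yv_1,\dots,\yv_q$, define
\begin{equation}\label{eq:g}
g(\pi;\Y)=\sum_{l=1}^k\sum_{i=1}^q\pi_{il}\Big\|\yv_i-\frac{\Y^T\pi_l}{\1^T\pi_l}\Big\|_2^2
=\|\Y\|_F^2-\sum_{l=1}^k\frac{\|\Y^T\pi_l\|_2^2}{\1^T\pi_l}.
\end{equation}
This is linear in $\Y\Y^T$ and is unchanged when all rows of $\Y$ are translated by the same vector. Let $g_0(\pi)=g(\pi;\I_q)=g(\pi;\HH_q)$. The function $g_0$ is positive on $\Omega$ and invariant under row permutations. It equals $q-1$ at the uniform matrix $\bar\pi=\frac1k\1\1^T$.

Suppose that $\Y^T\1=\0$, and let $\sigma$ be a uniformly random $q\times q$ permutation matrix. By symmetry $\EB[\sigma^T\Y\Y^T\sigma]=\frac{\|\Y\|_F^2}{q-1}\HH_q$, and therefore
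\begin{equation}\label{eq:avg}
\EB\, g(\sigma\pi;\Y)=\frac{\|\Y\|_F^2}{q-1}\,g_0(\pi).
\end{equation}

Finally, let
\[
U=\{\pi\in\Omega:\ \gamma g_0(\pi)<q-1\}.
\]
This set is relatively open and invariant under row permutations. As $\pi\in\Omega$ tends to a zero--one matrix with unit row sums and no zero column, \eqref{eq:g} shows that $g_0(\pi)\to q-k$. So $U$ is nonempty by \eqref{eq:q}.

\subsection{Technical Lemmas}

An embedding may send copies of the same point to different places. The first lemma shows that this freedom does not help in the limit.

\begin{lemma}\label{lem:limit}
Let $1\le\rho\le\gamma$, and suppose that every $\Ph_m$ has a $(\gamma,\rho+\frac1m)$-embedding with $s$ columns. Then there is a matrix $\Y\in\RB^{q\times s}$ with $\Y^T\1=\0$ and $\|\Y\|_F^2=q-1$ such that, for all $\pi,\pi'\in\Omega$,
\begin{equation}\label{eq:imp}
g_0(\pi')>\rho\,g_0(\pi)\quad\Longrightarrow\quad g_0(\pi')\ge\gamma\, g(\pi;\Y).
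\end{equation}
\end{lemma}

\begin{proof}
Let $\B_m$ be the embedding, translated so that its rows sum to zero. Write $\B_m=\Ph_m\Y_m+\Z_m$, where row $i$ of $\Y_m$ is the mean of the rows of $\B_m$ in group $i$. Then $\Y_m^T\1=\0$, and the rows of $\Z_m$ sum to zero within each group. Put $V=\|\Z_m\|_F^2$.

Let $\pi\in\Omega$ have entries in $\frac1m\mathbb Z$. A partition has \emph{profile} $\pi$ if its $l$-th part contains $m\pi_{il}$ points of group $i$. Such a partition $\JM$ satisfies $\|(\I-\Pii_\JM)\Ph_m\Y\|_F^2=m\,g(\pi;\Y)$ for every $\Y$. In particular, $F(\JM;\Ph_m\Ph_m^T)=m\,g_0(\pi)$.

We first estimate the average $\bar F(\pi)$ of $F(\JM;\B_m\B_m^T)$ over all partitions with profile $\pi$. Fix one such $\JM$, and let $\T$ permute the rows within each group, uniformly and independently. Then $\T\Ph_m=\Ph_m$ and $\EB[\T\Z_m]=\0$, so
\[
\bar F(\pi)=\EB\|(\I-\Pii_\JM)\T\B_m\|_F^2=m\,g(\pi;\Y_m)+V-\EB\|\Pii_\JM\T\Z_m\|_F^2 .
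\]
The matrix $\EB[\T\Z_m\Z_m^T\T^T]$ is block diagonal with blocks $\frac{V_i}{m-1}\HH_m$, where $V_i\le V$ is the contribution of group $i$ to $V$. Its norm is thus at most $V/(m-1)$. As $\Pii_\JM$ has rank $k$,
\begin{equation}\label{eq:Fbar}
m\,g(\pi;\Y_m)+\Big(1-\frac k{m-1}\Big)V\;\le\;\bar F(\pi)\;\le\;m\,g(\pi;\Y_m)+V .
\end{equation}

Now fix rational $\pi,\pi'\in\Omega$ with $g_0(\pi')>\rho g_0(\pi)$, and let $m$ run through the factorials. For all large $m$, both matrices are profiles, $g_0(\pi')>(\rho+\frac1m)g_0(\pi)$, and $\gamma(1-\frac k{m-1})\ge1$. Let $\sigma$ be any row permutation. By the contrapositive of Definition~\ref{def:emb}, each partition with profile $\sigma\pi'$ costs more on $\B_m$ than $\gamma$ times each partition with profile $\pi$. Hence $\bar F(\sigma\pi')>\gamma\bar F(\pi)$, and \eqref{eq:Fbar} gives $g(\sigma\pi';\Y_m)>\gamma g(\pi;\Y_m)$. Averaging over $\sigma$ with \eqref{eq:avg}, we obtain
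\begin{equation}\label{eq:finite}
\frac{\|\Y_m\|_F^2}{q-1}\,g_0(\pi')>\gamma\,g(\pi;\Y_m).
\end{equation}

At least one such pair exists: take a rational $\pi\in U$ and $\pi'=\bar\pi$. Since \eqref{eq:finite} is strict, $\Y_m\neq\0$ for all large $m$. Both sides of \eqref{eq:finite} are quadratic in $\Y_m$, so we may rescale to $\|\Y_m\|_F^2=q-1$. Let $\Y$ be the limit of a convergent subsequence. Then \eqref{eq:finite} yields \eqref{eq:imp} for every rational pair. The hypothesis of \eqref{eq:imp} is an open condition, its conclusion is a closed one, and rational matrices are dense in $\Omega$. So \eqref{eq:imp} holds for all pairs.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $1\le\rho\le\gamma$. Suppose that $\Y^T\1=\0$, $\|\Y\|_F^2=q-1$, and \eqref{eq:imp} holds for all $\pi,\pi'\in\Omega$. Then $\rho=\gamma$ and $\rk(\Y)=q-1$.
\end{lemma}

\begin{proof}
Let $\pi\in U$, so that $g_0(\pi)\le\rho g_0(\pi)<q-1=g_0(\bar\pi)$. On the segment from $\pi$ to $\bar\pi$, the function $g_0$ takes every value in $(\rho g_0(\pi),q-1]$. Letting $g_0(\pi')$ decrease to $\rho g_0(\pi)$ in \eqref{eq:imp}, we find
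\begin{equation}\label{eq:oneside}
\gamma\,g(\pi;\Y)\le\rho\,g_0(\pi)\qquad\text{for all }\pi\in U .
\end{equation}
Apply this to $\sigma\pi$ and average over $\sigma$. By \eqref{eq:avg} the result is $\gamma g_0(\pi)\le\rho g_0(\pi)$, so $\rho=\gamma$. The averaged inequality is then an equality, and so each of the inequalities that were averaged is an equality too. Thus $g(\pi;\Y)=g_0(\pi)$ on $U$.

Both sides are rational functions of $\pi$ without poles on $\Omega$. They agree on a nonempty relatively open set, so they agree on all of $\Omega$. For a sufficiently short vector $\vv\perp\1$, let $\pi$ have columns $\frac1k\1+\vv,\ \frac1k\1-\vv,\ \frac1k\1,\dots,\frac1k\1$. Then $\pi\in\Omega$, and \eqref{eq:g} gives
\[
g(\pi;\Y)=q-1-\tfrac{2k}q\|\Y^T\vv\|_2^2,\qquad g_0(\pi)=q-1-\tfrac{2k}q\|\vv\|_2^2 .
\]
Hence $\Y^T$ is an isometry on the $(q-1)$-dimensional space $\1^\perp$.
\end{proof}

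\subsection{Completing the Proof of Theorem~\ref{thm:lower}}

Suppose that $\rho^\star=\rho^\star(k,s,\gamma)\le\gamma$. The hypothesis of Lemma~\ref{lem:limit} then holds with $\rho=\rho^\star$, and Lemma~\ref{lem:rigid} gives $\rho^\star=\gamma$ and $s\ge q-1=s^\star$. So $\rho^\star\ge\gamma$ always, and the inequality is strict when $s<s^\star$.

Conversely, let $s\ge s^\star$. A set of $n\le s$ points embeds isometrically in $\RB^s$. For $n>s$, Theorem~\ref{thm:main} provides an embedding that is lossless at $\gamma$. Hence $\rho^\star\le\gamma$. \qed

\section{Proofs of Theorem~\ref{thm:volume} and Proposition~\ref{prop:rpc}}

In this appendix $\JM$ is a fixed optimal partition for $\Ph$.

\subsection{Volume Sampling}

The trace identity in the next proof is due to \citet{drvw}, and \citet{gs} derived from it the factor $\frac{c+1}{c+1-k}$ for low-rank approximation. Formulas for the whole matrix $\EB[\E]$ are also known \citep{sfs}. We give a direct proof of the inequality that we need.

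\begin{lemma}\label{lem:volume}
Volume sampling of $c\le\rk(\K)$ landmarks satisfies $\EB[\E]\preceq\frac{\EB\tr(\E)}{c+1}\,\I$.
\end{lemma}

\begin{proof}
Let $\chi_j(\M)$ be the sum of the $j\times j$ principal minors of $\M$, which is the $j$-th elementary symmetric function of its eigenvalues. Let $\av_1,\dots,\av_n$ be the columns of $\K^{1/2}$, and let $\N_\SM$ project onto the orthogonal complement of $\{\av_i\}_{i\in\SM}$. The Gram determinant of $\{\av_i\}_{i\in\SM}$ together with a vector $\yv$ is $\det(\K_{\SM\SM})\|\N_\SM\yv\|_2^2$. Summing over all $\SM$ of size $c$ and over $\yv=\av_1,\dots,\av_n$ gives
\[
\EB\tr(\E)=(c+1)\,\chi_{c+1}(\K)/\chi_c(\K).
\]

Let $\vv$ be a unit vector, $\yv=\K^{1/2}\vv$, and $h(t)=\chi_{c+1}(\K+t\yv\yv^T)$. The Gram matrix of $\av_1,\dots,\av_n,\yv$ has the same nonzero eigenvalues as $\K+\yv\yv^T$. Split its principal minors of order $c+1$ according to whether they involve $\yv$. Since $\vv^T\E\vv=\|\N_\SM\yv\|_2^2$, this gives
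\[
h(1)=h(0)+\chi_c(\K)\,\EB[\vv^T\E\vv].
\]
The function $h$ is affine because $\yv\yv^T$ has rank at most one. Also $h(-1)\ge0$, because $\K-\yv\yv^T=\K^{1/2}(\I-\vv\vv^T)\K^{1/2}$ is SPSD. Thus $h(1)-h(0)=h(0)-h(-1)\le\chi_{c+1}(\K)$, and $\EB[\vv^T\E\vv]\le\chi_{c+1}(\K)/\chi_c(\K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
The projector $\Pii_\JM$ has rank $k$ and is not random, so Lemma~\ref{lem:volume} gives $\EB F(\JM;\E)\ge(1-\frac k{c+1})\EB\tr(\E)$. Taking expectations in \eqref{eq:transfer} with $\R=\E$, we get
\[
\EB F(\tilde\JM;\K)\le\gamma\,\EB F(\JM;\Kh)+\frac{c+1}{c+1-k}\,\EB F(\JM;\E).
\]
The two expectations on the right are nonnegative and sum to $F(\JM;\K)$.
\end{proof}

\subsection{Randomly Pivoted Cholesky}

\begin{proof}[Proof of Proposition~\ref{prop:rpc}]
Let $\E^{(t)}$ be the residual after $t$ steps; a zero residual stays zero. By \citet[Corollary 1.3]{epperly}, there is $t_0=\OM(r\sqrt{\log r})$ with $\EB\tr(\E^{(t_0)})\le\frac32\tau_r(\K)$. We take $c=t_0+15r$.

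A step from a residual $\M\ne\0$ subtracts $\M\ev_i\ev_i^T\M/\M_{ii}$ with probability $\M_{ii}/\tr(\M)$. The expected decrement is therefore $\M^2/\tr(\M)$, as observed by \citet{cetw}. Condition on $\E^{(t_0)}$, call its trace $b$, and assume $b>0$. For a unit vector $\vv$ and $t\ge t_0$, let $a_t$ be the conditional expectation of $\vv^T\E^{(t)}\vv$. Traces never increase, and $\vv^T\M^2\vv\ge(\vv^T\M\vv)^2$. So Jensen's inequality gives $a_{t+1}\le a_t-a_t^2/b$. Whenever $a_{t+1}>0$, this implies $1/a_{t+1}\ge1/a_t+1/b$. Hence $a_c\le b/(15r)$, which is also true if $b=0$.

It follows that $\EB[\E^{(c)}]\preceq\frac{\tau_r(\K)}{10r}\I$. By Markov's inequality, \eqref{eq:cond} holds for $\Q=\Q_\JM$ with probability at least $0.9$. Lemmas~\ref{lem:struct} and~\ref{lem:transfer} complete the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:trunc}}

\subsection{The Upper Bound}

Assume the event of Lemma~\ref{lem:sketch}, and let $\R=\K-\Kh_s=\E+(\Kh-\Kh_s)\succeq\0$. By \eqref{eq:cond}, \eqref{eq:kyfan} and $\Kh\preceq\K$, every $k$-partition $\JM$ satisfies
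\[
\tr(\Q_\JM\R)\le\frac ks\tau_r(\K)+\sum_{i=s+1}^{s+k}\lambda_i(\K)
\le\frac ks\tau_r(\K)+\frac ks\sum_{i=k+1}^{s+k}\lambda_i(\K)
=\frac ks\tau_k(\K)\le\frac ksF(\JM;\K).
\]
For any $\JM'$ we have $\I-\Pii_{\JM'}\preceq\HH$, so $F(\JM';\R)\le\tr(\HH\R)=F(\JM;\R)+\tr(\Q_\JM\R)$. If $f(\JM';\bar\B)\le\gamma f(\JM;\bar\B)$, we conclude that
\[
F(\JM';\K)\le\gamma F(\JM;\Kh_s)+F(\JM;\R)+\tfrac ksF(\JM;\K)\le\big(\gamma+\tfrac ks\big)F(\JM;\K).
\]
This proves part (a). \qed

\subsection{The Lower Bound}

Let $\wv_1,\dots,\wv_{k-2}\in\RB^{k-3}$ be the vertices of a regular simplex centered at the origin, with $\|\wv_j\|_2^2=k-4$. The rows of $\Ph$ are the $m=(k-2)2^{s-1}$ bulk points
\[
(0,\vv,\wv_j),\qquad \vv\in\{\pm1\}^{s-1},\quad j\in[k-2],
\]
together with two outliers $(\pm L,\0,\0)$. Put $D=s-1-2\ln k$ and define $L$ by $2L^2=m(\gamma D-s+1)$. The hypothesis gives $2L^2\ge m$. Since
\[
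\Ph^T\Ph=\mathrm{diag}\big(2L^2,\ m\I_{s-1},\ \tfrac{k-4}{k-3}m\I_{k-3}\big),
\]
the matrix $\K_s$ is the Gram matrix of the points restricted to their first $s$ coordinates.

We claim that $F(\JM;\K_s)\ge mD$ for every $\JM$. Deleting the outliers cannot raise the cost, so consider only the bulk. Suppose that a part contains a fraction $p>0$ of the bulk, and let $\bar\vv$ be the mean of its $\vv$-coordinates. For $\vv$ uniform on the cube, Jensen's inequality gives
\[
p\,e^{\|\bar\vv\|_2^2}\le\EB\, e^{\langle\bar\vv,\vv\rangle}\le e^{\|\bar\vv\|_2^2/2},
\]
so $\|\bar\vv\|_2^2\le2\ln(1/p)$. The cost of the bulk is $m(s-1-\sum_lp_l\|\bar\vv_l\|_2^2)$, and $\sum_lp_l\ln(1/p_l)\le\ln k$. This proves the claim.

The bulk splits into $2^{s-2}\ge k$ blocks of the form $\{(0,\pm\vv,\wv_j):j\in[k-2]\}$, and the outliers form one more block. Every block has centroid zero. Let $\tilde\JM$ be any $k$-partition whose parts are unions of blocks. Then
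\[
F(\tilde\JM;\K_s)=2L^2+m(s-1)=\gamma mD,\qquad F(\tilde\JM;\K)=\gamma mD+m(k-4).
\]
By the claim, $\tilde\JM$ is $\gamma$-approximate for $\bar\B$. On the other hand, making each outlier a singleton and grouping the bulk by $j$ gives a $k$-partition with $F(\JM;\K)=m(s-1)$. The ratio of $\tilde\JM$ for the kernel problem is therefore at least
\[
\frac{\gamma D+k-4}{s-1}=\gamma+\frac{k-4-2\gamma\ln k}{s-1}.
\]
This proves part (b). \qed

\begin{thebibliography}{99}\small

\bibitem[Awasthi et~al.(2015)]{awasthi}
P.~Awasthi, M.~Charikar, R.~Krishnaswamy, and A.~K. Sinop. The hardness of approximation of Euclidean $k$-means. In \emph{SoCG}, 2015.

\bibitem[Chen et~al.(2025)]{cetw}
Y.~Chen, E.~N. Epperly, J.~A. Tropp, and R.~J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. \emph{Comm. Pure Appl. Math.}, 2025. arXiv:2207.06503.

\bibitem[Cohen et~al.(2015)]{cemmp}
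M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{STOC}, 2015. arXiv:1410.6801.

\bibitem[Cohen et~al.(2016)]{cnw}
M.~B. Cohen, J.~Nelson, and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016. Numbering follows arXiv:1507.02268.

\bibitem[Deshpande et~al.(2006)]{drvw}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 2006.

\bibitem[Epperly(2026)]{epperly}
E.~N.~W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

\bibitem[Feldman et~al.(2013)]{fss}
D.~Feldman, M.~Schmidt, and C.~Sohler. Turning big data into tiny data: Constant-size coresets for $k$-means, PCA and projective clustering. In \emph{SODA}, 2013.

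\bibitem[Fern\'andez et~al.(2019)]{fwy}
M.~Fern\'andez, D.~P. Woodruff, and T.~Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. In \emph{ICML}, 2019. arXiv:1905.06394.

\bibitem[Ghashami et~al.(2016)]{glpw}
M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. \emph{SIAM J. Comput.}, 45(5), 2016.

\bibitem[Guruswami and Sinop(2012)]{gs}
V.~Guruswami and A.~K. Sinop. Optimal column-based low-rank matrix reconstruction. In \emph{SODA}, 2012.

\bibitem[Liberty(2013)]{liberty}
E.~Liberty. Simple and deterministic matrix sketching. In \emph{KDD}, 2013.

\bibitem[Lokshtanov et~al.(2017)]{lprs}
D.~Lokshtanov, F.~Panolan, M.~S. Ramanujan, and S.~Saurabh. Lossy kernelization. In \emph{STOC}, 2017.

\bibitem[Makarychev et~al.(2019)]{mmr}
K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering. In \emph{STOC}, 2019.

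\bibitem[Musco and Musco(2017)]{musco}
C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. In \emph{NIPS}, 2017. Numbering follows arXiv:1605.07583.

\bibitem[Prabhu et~al.(2026)]{pss}
M.~Prabhu, C.~Schwiegelshohn, and S.~Shyam. Approximation preserving coresets. In \emph{ICML}, 2026. arXiv:2606.17316.

\bibitem[Schreurs et~al.(2020)]{sfs}
J.~Schreurs, M.~Fanuel, and J.~A.~K. Suykens. Ensemble kernel methods, implicit regularization and determinantal point processes. arXiv preprint, 2020.

\bibitem[Wang et~al.(2019)]{wgm}
S.~Wang, A.~Gittens, and M.~W. Mahoney. Scalable kernel $k$-means clustering with Nystr\"om approximation: Relative-error bounds. \emph{JMLR}, 20, 2019. arXiv:1706.02803.

\end{thebibliography}

\end{document}
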